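# The Sharp Hölder Exponent for Generic Metric Regularity of Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric regularity at all feasible points is generic for $C^1$ constraint mappings but, by an example of Henrion, not for Lipschitzian ones. We decide the question for the classes $C^{1,\alpha}$, $0<\alpha\le1$, each with its own topology. Consider finite systems of $m_0$ equations and any number of inequalities in $n$ variables, with $k=n-\max\{m_0,1\}\ge1$. The property is generic if and only if $\alpha\ge k/(k+2)$. Below this exponent the transversality theorem fails: on an open set of systems there are irregular feasible points, and the feasible set has infinitely many components. In $C^1$ the property is generic but not prevalent. For nondecreasing inequality constraints over a closed semialgebraic set, the same threshold holds, with $k+1$ the dimension of the set of points having a strictly positive normal. It also holds for chance constraints with random right-hand side and a Hölder density on a cube, where the borderline exponent is left open.

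**Mathematics Subject Classifications (2020).** 90C31, 49J53, 58K05, 90C15.

**Key words:** metric regularity, genericity, transversality, prevalence, Hölder spaces, chance constraints.

## 1. Introduction

Stability results in optimization usually assume that the constraints are metrically regular in the sense of Robinson [20]. This is true in particular for chance constraints under perturbations of the probability measure [22]. The assumption concerns points that are not known in advance, and it is commonly justified by showing that a typical system satisfies it at all feasible points. Following Henrion [12], we call this *global metric regularity*. For smooth data, its genericity is a consequence of Thom's transversality theorem (see Jongen, Jonker and Twilt [15]). Henrion showed that genericity fails for locally Lipschitzian constraints. He recovered it for nondecreasing constraints over a box, and asked how far the box structure is needed.

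These results raise the question of how much smoothness the genericity argument requires. Consider equations whose solution set has expected dimension $k\ge1$. If only the right-hand side is perturbed, as in [23], one needs Sard's theorem. It holds for $C^{k,1}$ data [3] and fails below that class, as first observed by Whitney [25]. If the derivative is perturbed too, two derivatives suffice (compare [4]). Versions in terms of prevalence, an infinite-dimensional substitute for 'almost everywhere', are given in [13, 16]. Smoothness may also be replaced by tame or delta-convex structure [14, 26].

Between $C^1$ and $C^2$, the results known to us are of two kinds. Some bound the size of the singular part of a typical level set [1, 6, 10]. Others exclude singular zeros of random functions whose gradient is Hölder continuous with exponent close to one [19, Lemma 6]. Approximation is of no help here, because smooth mappings are not dense in $C^{1,\alpha}$.

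We prove that the exact threshold is

$$\alpha=\frac{k}{k+2}.$$

At and above this exponent, global metric regularity is generic in $C^{1,\alpha}$. For every smaller positive exponent it fails on an open set, and we determine the generic Hausdorff dimension of the set of irregular points (Theorem 3.10). For a single function of $n\ge2$ variables and $\alpha>0$, this means that zero is generically a regular value exactly if $\alpha\ge(n-1)/(n+1)$.

The result has a consequence for the classical space $C^1$. For any compact family of $C^1$ perturbations, there is a system that none of them makes regular. Thus the generic set of [15] is not prevalent in $C^1$ when $k\ge1$ (Theorem 3.11).

The last part treats nondecreasing $C^{1,\alpha}$ inequality constraints over a closed semialgebraic set $C$, with $0<\alpha\le1$. Let $d$ be the dimension of the set of points at which $C$ has a strictly positive normal. Genericity holds if and only if $d(1-\alpha)\le1+\alpha$ (Theorem 3.13). This answers Henrion's question for these classes of data. The same threshold governs chance constraints when only a Hölder density on a cube is perturbed (Theorem 3.14). For one budget constraint in $n\ge3$ variables, it is $\alpha=1-2/n$. Two questions remain open at the threshold itself: prevalence, and genericity under perturbations of the density alone.

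Above the threshold we use a covering argument of the type known from Bulinskaya's lemma [1, 19]. Below it we use sums of functions of one variable, as in Grinberg's form of Whitney's example [11]. Their singular zeros are made persistent by a renormalization scheme modeled on blenders and stable intersections of Cantor sets [8, 18]. Disproving prevalence by translates of compact sets is a standard device [9].

At the threshold, the covering argument only shows that the tangent planes of a graph fill a finite volume. We reduce this volume by making different parts of the graph share tangent planes. This step is related in spirit to Bate's perturbation theorem [2], and Lemma 3.2 resembles Väisälä's porosity argument [24].

## 2. Preliminaries

Let $0\le\alpha\le1$. We denote by $C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$ the space of $C^1$ mappings whose derivative is locally $\alpha$-Hölder continuous, so that $C^{1,0}=C^1$. For a convex set $E$ put

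$$|f|_E=\sup_E(\|f\|+\|Df\|),\qquad [f]_E=\sup_{x\ne y\in E}\frac{\|Df(x)-Df(y)\|}{\|x-y\|^\alpha},\qquad \|f\|_{\alpha,E}=|f|_E+[f]_E .$$

If $E$ is the whole space, we write $|f|_{C^1}$, $[f]$ and $\|f\|_\alpha$. Closed balls are denoted by $B(x,r)$. In analogy with [12], the space carries the complete metric

$$\sum_{i\ge1}2^{-i}\min\{1,\|f-g\|_{\alpha,B(0,i)}\}.\tag{1}$$

A property is *generic* if it holds on a dense $G_\delta$-set. A Borel set $P$ is *prevalent* [13] if there is a compactly supported Borel probability measure $\nu$ on the space such that, for every $f$, one has $f+g\in P$ for $\nu$-almost all $g$.

For a closed set $C\subseteq\mathbb R^n$, $m\ge1$ and $0\le m_0\le m$, consider the system

$$f_i(x)=0\ \ (i\le m_0),\qquad f_i(x)\ge0\ \ (m_0<i\le m),\qquad x\in C.\tag{2}$$

With $K=\{0\}^{m_0}\times\mathbb R_+^{m-m_0}$, it is *metrically regular* at a feasible point $\bar x$ if, for some $a>0$,

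$$\operatorname{dist}(x,C\cap f^{-1}(K-y))\le a\operatorname{dist}(f(x),K-y)$$

for all $(x,y)\in C\times\mathbb R^m$ near $(\bar x,0)$. Let $S(f)$ be the set of feasible points where this fails. Global metric regularity means $S(f)=\emptyset$.

By $N(C;x)$ we denote Mordukhovich's normal cone. It consists of the limits of proximal normals at points tending to $x$, and its graph is closed [21]. For $C^1$ data, the coderivative criterion [17] reads as follows.

THEOREM 2.1. *Let $f$ be of class $C^1$. A feasible point $x$ of* (2) *belongs to $S(f)$ if and only if there is $\lambda\ne0$ with $\lambda_i\ge0$ and $\lambda_if_i(x)=0$ for $i>m_0$, and $\sum_i\lambda_i\nabla f_i(x)\in N(C;x)$.*

The set of *singular zeros* of a $C^1$ mapping $f$ is

$$Z(f)=\{x\mid f(x)=0,\ Df(x)\text{ is not surjective}\}.$$

The mappings without singular zeros in a given compact set form a $C^1$-open set. Writing $f_I=(f_i)_{i\in I}$, Theorem 2.1 gives, for $C=\mathbb R^n$,

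$$S(f)\subseteq\bigcup\{Z(f_I)\mid I\ne\emptyset,\ \{1,\dots,m_0\}\subseteq I\subseteq\{1,\dots,m\}\}.\tag{3}$$

In the last subsection we need the following consequence of Whitney stratification (see [5, Chapter 9] and [7]).

THEOREM 2.2. *Let $\Sigma\subseteq C\subseteq\mathbb R^n$ be semialgebraic, with $C$ closed. Then $C$ is a finite disjoint union of semialgebraic $C^\infty$ manifolds, called strata, such that $\Sigma$ is a union of strata and $N(C;x)$ is orthogonal to the stratum through $x$ for all $x\in C$.*

Cubes are closed and parallel to the axes. We write $\operatorname{vol}$ for Lebesgue measure. On the space of affine mappings $\ell$ it is taken in the coordinates $(\ell(x),D\ell)$, and it does not depend on the choice of $x$. The letter $c$ stands for constants that may change from line to line. Finally, put

$$s(k)=k-\alpha(k+2).$$

This is a nondecreasing function of $k$.

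## 3. Results

### 3.1. AFFINE PERTURBATIONS

LEMMA 3.1. *Let $0<\alpha\le1$, let $U\subseteq\mathbb R^n$ be open, $f\in C^{1,\alpha}(U,\mathbb R^m)$ and $k=n-m$. For almost every affine $\ell$ the following hold.*

(1) *If $s(k)<0$, then $Z(f-\ell)=\emptyset$.*

(2) *If $s(k)\ge0$, then $\dim_HZ(f-\ell)\le s(k)$.*

(3) *If $s(k)=0$, then $D(f-\ell)$ has rank at least $m-1$ at all zeros of $f-\ell$.*

*Proof.* If $k<0$, then $s(k)<0$, and $f-A$ has a null image for each linear $A$. The assertion follows from Fubini's theorem.

Let $k\ge0$ and $1\le q\le m$. The matrices of rank $m-q$ form a manifold of codimension $q(k+q)$. Fix a compact subset $\Gamma$ of this manifold and a cube in $U$, and divide the cube into subcubes of side $r$.

Suppose that a subcube $Q$ with center $x_0$ contains a zero $x$ of $f-\ell$ with $D(f-\ell)(x)\in\Gamma$. Put $A=D(f-\ell)(x_0)$ and $b=(f-\ell)(x_0)$. Then

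$$\operatorname{dist}(A,\Gamma)\le cr^\alpha,\qquad\|b+A(x-x_0)\|\le cr^{1+\alpha}.$$

The first inequality confines $A$ to a set of volume $O(r^{\alpha q(k+q)})$. For fixed $A$, let $A'\in\Gamma$ be a nearest point. Then $b$ lies within $cr^{1+\alpha}$ of $A'(x_0-Q)$, which is a set of diameter $O(r)$ in a subspace of dimension $m-q$. So $b$ is confined to a set of volume $O(r^{m+\alpha q})$.

Let $N_r(\ell)$ count the subcubes containing such a zero. Since there are $O(r^{-n})$ subcubes,

$$\int N_r(\ell)\,d\ell=O(r^{-s_q}),\qquad s_q=k-\alpha q(k+q+1).$$

By Fatou's lemma, $\liminf r^{s_q}N_r(\ell)<\infty$ for almost all $\ell$. For these $\ell$, the zeros in question do not exist if $s_q<0$, and they form a set of dimension at most $s_q$ otherwise. Now $s_1=s(k)$ and $s_q<s(k)$ for $q\ge2$. Countably many cubes and sets $\Gamma$ account for all singular zeros. □

### 3.2. THE CRITICAL EXPONENT

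Up to Proposition 3.5, we consider real functions on $\mathbb R^d$, $d\ge2$, and fix $\alpha=(d-1)/(d+1)$. Let $T_f(x)$ be the affine function tangent to $f$ at $x$. Then $f-\ell$ has a singular zero in $E$ exactly if $\ell\in T_f(E)$.

For affine $\ell$ put $\|\ell\|_{x,r}=|\ell(x)|+r\|\nabla\ell\|$. Since $1+(d+1)\alpha=d$,

$$\operatorname{vol}\{\ell\mid\|\ell\|_{x,r}\le tr^{1+\alpha}\}=c_d\,t^{d+1}r^d.$$

For $\|y-x\|\le r$, Taylor's formula gives $\|T_f(y)-T_f(x)\|_{x,r}\le2[f]r^{1+\alpha}$. Covering a compact set $E$ by small cubes, we obtain

$$\operatorname{vol}T_f(E)\le c\,[f]^{d+1}\operatorname{vol}E.\tag{4}$$

The first lemma finds pairs of points whose tangent planes almost coincide.

LEMMA 3.2. *Let $[f]<\infty$ and $\delta>0$. Every ball $B$ contains points $x\ne y$ with*

$$\|T_f(x)-T_f(y)\|_{y,\|x-y\|}<\delta\|x-y\|^{1+\alpha}.$$

*Proof.* Suppose that

$$\|T_f(x)-T_f(y)\|_{y,\|x-y\|}\ge\delta\|x-y\|^{1+\alpha}\qquad\forall x,y\in B.\tag{5}$$

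Put $P(y,r)=\{\ell\mid\|\ell-T_f(y)\|_{y,r}\le r^{1+\alpha}\}$. If $P(x,r)$ meets $P(y,r)$ and $t=\|x-y\|\ge r$, the left side of (5) is at most $3tr^\alpha$. With $R=\max\{1,(3/\delta)^{1/\alpha}\}$, it follows for $x,y\in B$ that

$$P(x,r)\cap P(y,r)\ne\emptyset\ \Longrightarrow\ \|x-y\|\le Rr.\tag{6}$$

In the concentric ball of half the radius, choose at least $cr^{-d}$ points $y$ with mutual distances greater than $Rr$. Their sets $P(y,r)$ are disjoint and lie in an $O(r^\alpha)$-neighborhood of the compact set $T_f(B)$. The part of this neighborhood outside $T_f(B)$ has volume tending to zero. Hence one of the points, say $y_r$, satisfies

$$\operatorname{vol}(P(y_r,r)\setminus T_f(B))=o(r^d).$$

By (6), $B$ may be replaced here by $B(y_r,Rr)$.

On $B(0,R)$ define $f_r(u)=r^{-1-\alpha}(f-T_f(y_r))(y_r+ru)$, and let $P=\{\ell\mid\|\ell\|_{0,1}\le1\}$. Then $\operatorname{vol}(P\setminus T_{f_r}(B(0,R)))\to0$. By the Arzelà–Ascoli theorem, $f_r\to f_0$ in $C^1$ along some sequence $r\to0$. Consequently, the compact set $T_{f_0}(B(0,R))$ contains $P$.

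Inequality (5) is invariant under the rescaling and passes to the limit. Thus $T_{f_0}$ is injective on $B(0,R)$. Its inverse maps the $(d+1)$-dimensional convex body $P$ continuously and injectively into $\mathbb R^d$, which contradicts invariance of domain. □

Compactness makes this statement uniform.

LEMMA 3.3. *Given $M,\varepsilon>0$, there are $j_0\in\mathbb N$ and $c_0>0$ with the following property. If $[f]\le M$ and $Q$ is a dyadic cube of side $r$, then there exist*

(1) *disjoint dyadic cubes $A,B\subseteq\operatorname{int}Q$ of side $2^{-j_0}r$,*

(2) *a function $\chi\in C_c^\infty(\operatorname{int}Q)$ equal to $0$ near $A$ and to $1$ near $B$,*

(3) *a bounded open set $V\supseteq T_f(A)-T_f(B)$ with $\operatorname{vol}V\le c_0r^d$,*

*such that $[\chi\ell]\le\varepsilon/2$ for all $\ell\in V$.*

*Proof.* After rescaling and subtracting an affine function, we may assume $Q=[0,1]^d$ and $T_f(0)=0$. The restrictions to $Q$ of all such $f$ form a compact subset of $C^1(Q)$.

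Fix one such $f$. Apply Lemma 3.2 in a small ball around the center of $Q$, and put $t=\|x-y\|$. Let $\chi=\chi_0((\cdot-y)/t)$, where $\chi_0$ is a fixed smooth function supported in $B(0,1/2)$ and equal to $1$ near $0$. Let $V=\{\ell\mid\|\ell\|_{y,t}<\delta t^{1+\alpha}\}$.

By scaling, $[\chi\ell]\le c\delta$ on $V$, with $c$ independent of $t$. Take $\delta=\varepsilon/(2c)$. All sufficiently small dyadic cubes $A\ni x$ and $B\ni y$ satisfy $T_f(A)-T_f(B)\subseteq V$ and condition (2).

The same data serve for all functions that are $C^1$-close to $f$. So finitely many sets of data suffice. Passing to subcubes, we give all their cubes $A,B$ the same size. □

Fix $\varepsilon>0$. A sequence $(g_j)$ in $C^{1,\alpha}(\mathbb R^d)$ is called *admissible* if $|g_j|_{C^1}\to0$ and $\limsup[g_j]\le\varepsilon$. Such perturbations can be combined without adding up their seminorms.

LEMMA 3.4. (1) *Let $E_1,\dots,E_N$ be disjoint compact sets and $(g^1_j),\dots,(g^N_j)$ admissible sequences. Then there is an admissible sequence $(g_j)$ with $g_j=g_j^i$ near $E_i$ for all $i$.*

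(2) *Let $(g_j)$ be admissible, and let $(u_j)$ be bounded in $C^2(\mathbb R^d)$ with $[u_j]\le\varepsilon$. Then $\limsup[u_j+g_j]\le\varepsilon$.*

*Proof.* For (1), put $g_j=\sum_i\chi_ig_j^i$, where the smooth functions $0\le\chi_i\le1$ have disjoint compact supports and $\chi_i=1$ near $E_i$.

In both parts, the Hölder quotient of $\nabla g_j$ tends to zero uniformly on pairs with $\|x-y\|\ge\tau$, for any fixed $\tau>0$. Now let $\|x-y\|<\tau$, with $\tau$ small. In (1), at most one index $i$ contributes, and the quotient is at most $[g^i_j]+c|g_j^i|_{C^1}$. In (2), the contribution of $u_j$ is at most $c\tau^{1-\alpha}$, and we let $\tau\to0$. □

PROPOSITION 3.5. *Let $\alpha=(d-1)/(d+1)$, $d\ge2$, and let $f$ be of class $C^{1,\alpha}$ near a cube $Q_0\subseteq\mathbb R^d$. Then there are compactly supported functions $g$, with $\|g\|_\alpha$ arbitrarily small, such that $Z(f+g)\cap Q_0=\emptyset$.*

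*Proof.* We may assume $Q_0=[0,1]^d$ and, after a cutoff, $[f]<\infty$. Fix $\varepsilon>0$. For compact $E$ define

$$\mu_f^\eta(E)=\inf\{\operatorname{vol}T_{f+g}(E)\mid|g|_{C^1}<\eta,\ [g]<\varepsilon+\eta\},\qquad\mu_f(E)=\lim_{\eta\downarrow0}\mu_f^\eta(E).$$

Every admissible sequence satisfies $\liminf\operatorname{vol}T_{f+g_j}(E)\ge\mu_f(E)$. For some admissible sequence the volumes converge to $\mu_f(E)$, and we call such a sequence *optimal* for $E$.

It suffices to prove $\mu_f(Q_0)=0$. Indeed, there are then $g$ with $\|g\|_\alpha<2\varepsilon$ for which $T_{f+g}(Q_0)$ has arbitrarily small volume. This set therefore misses an affine function $\ell$ that is as small as we wish. A cutoff of $g-\ell$ is the required perturbation.

*Step 1: a density for $\mu_f$.* Let $u\in C_c^\infty(\mathbb R^d)$, and let $E\subseteq Q_0$ be a union of dyadic cubes $Q_1,\dots,Q_N$ of side $\rho$ with centers $x_i$. For $0<\gamma<1$, let $\gamma Q_i$ be the concentric cube of side $\gamma\rho$. Choose $\chi_i\in C_c^\infty(\operatorname{int}Q_i)$, equal to $1$ near $\gamma Q_i$, as scaled copies of one function. Put

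$$w=\sum_i\chi_i\,(T_u(x_i)-u).$$

Then $|w|_{C^1}\le c\rho$ and $\|D^2w\|\le c$, with $c$ depending only on $u$ and $\gamma$. Hence $[w]\le c\rho^{1-\alpha}$.

By Lemma 3.4, there is an admissible sequence $(g_j)$ that agrees near each $\gamma Q_i$ with an optimal sequence for $Q_i$. Near $\gamma Q_i$ the function $u+w$ is affine, so adding it only translates the set of tangents. Applying (4) to the rest of $E$, we get

$$\limsup_j\operatorname{vol}T_{f+u+w+g_j}(E)\le\sum_i\mu_f(Q_i)+c([f]+[u]+[w]+\varepsilon)^{d+1}(1-\gamma^d),\tag{7}$$

where $c$ is the constant of (4).

For $u=0$ we have $w=0$, and $\gamma\to1$ yields $\mu_f(E)\le\sum_i\mu_f(Q_i)$. Let $\theta_i$ be the function on $Q_0$ that equals $\mu_f(Q)/\operatorname{vol}Q$ on each dyadic cube $Q$ of side $2^{-i}$. By this subadditivity and (4), $(\theta_i)$ is a bounded submartingale. It converges in $L^1$ to some $\theta\ge0$, and $\mu_f(Q)\le\int_Q\theta$ for all dyadic $Q\subseteq Q_0$.

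For general $u$, fix $\eta$ and $\gamma$ and take $\rho$ small. Then $w+g_j$ competes in the definition of $\mu^\eta_{f+u}(E)$ for large $j$. Letting $\rho\to0$, then $\gamma\to1$ and $\eta\to0$ in (7), we obtain

$$\mu_{f+u}(E)\le\int_E\theta\tag{8}$$

for all $u\in C_c^\infty(\mathbb R^d)$ and all finite unions $E\subseteq Q_0$ of dyadic cubes.

*Step 2: creating overlaps.* Fix a dyadic cube $R\subseteq Q_0$ and $\eta>0$. Divide $R$ into dyadic cubes $Q$ of small side $r=2^{-i}$, and take $A_Q,B_Q,\chi_Q,V_Q$ from Lemma 3.3.

Choose optimal sequences for $A_Q$ and for $B_Q$, and let $X_j^Q$ and $Y_j^Q$ be the corresponding sets of tangents. For large $j$ we have $X_j^Q-Y_j^Q\subseteq V_Q$. By Fubini's theorem,

$$\int_{V_Q}\operatorname{vol}\big(X_j^Q\cap(Y_j^Q+\ell)\big)\,d\ell=\operatorname{vol}X_j^Q\,\operatorname{vol}Y_j^Q.$$

Hence some $\ell_j^Q\in V_Q$ satisfies

$$\operatorname{vol}\big(X_j^Q\cup(Y_j^Q+\ell_j^Q)\big)\le\operatorname{vol}X_j^Q+\operatorname{vol}Y_j^Q-\frac{\operatorname{vol}X_j^Q\,\operatorname{vol}Y_j^Q}{c_0r^d}.\tag{9}$$

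Put $u_j=\sum_Q\chi_Q\ell_j^Q$. The terms have disjoint supports of diameter $O(r)$. Therefore $[u_j]\le\varepsilon$ and $|u_j|_{C^1}\le c\varepsilon r^\alpha<\eta/2$ for small $r$. For fixed $r$, the sequence $(u_j)$ is bounded in $C^2$.

Given $\tau>0$, choose a finite union $E\subseteq R$ of dyadic cubes, disjoint from all $A_Q$ and $B_Q$, such that these sets together cover $R$ up to volume $\tau$. By (8), there is an admissible sequence $(g_j^E)$ with

$$\operatorname{vol}T_{f+u_j+g_j^E}(E)\le\int_E\theta+1/j.$$

Use Lemma 3.4(1) to combine it with the optimal sequences for all $A_Q$ and $B_Q$ into one admissible sequence $(g_j)$. By Lemma 3.4(2), $u_j+g_j$ competes in the definition of $\mu_f^\eta(R)$ for large $j$.

The tangents of $f+u_j+g_j$ on $A_Q\cup B_Q$ form the set on the left of (9). The uncovered part of $R$ contributes $O(\tau)$ by (4). Letting $j\to\infty$ and $\tau\to0$, we find

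$$\mu_f^\eta(R)\le\int_R\theta-\sum_Q\frac{\mu_f(A_Q)\,\mu_f(B_Q)}{c_0r^d}.\tag{10}$$

*Step 3: conclusion.* Let $a_Q$ and $b_Q$ be the values of $\theta_{i+j_0}$ on $A_Q$ and $B_Q$, and let $t_Q$ be the value of $\theta_i$ on $Q$. The sum in (10) equals $c_1\sum_Qr^da_Qb_Q$, with $c_1=2^{-2dj_0}/c_0$. As $i\to\infty$,

$$\sum_Qr^d(|a_Q-t_Q|+|b_Q-t_Q|)\le2^{dj_0}\|\theta_{i+j_0}-\theta_i\|_{L^1}\to0.$$

All these values are uniformly bounded, so the sum in (10) tends to $c_1\int_R\theta^2$. Letting $\eta\to0$, we get $\mu_f(R)\le\int_R(\theta-c_1\theta^2)$.

Summing over all $R$ of side $2^{-i}$ gives $\int\theta_i\le\int\theta-c_1\int\theta^2$. Since $\int\theta_i\to\int\theta$, it follows that $\theta=0$ almost everywhere. Thus $\mu_f(Q_0)=0$. □

COROLLARY 3.6. *Let $0<\alpha\le1$ and $s(n-m)\le0$. Let $f$ be an $\mathbb R^m$-valued mapping of class $C^{1,\alpha}$ near a compact set $E\subseteq\mathbb R^n$. Then there are compactly supported $g$, with $\|g\|_\alpha$ arbitrarily small, such that $Z(f+g)\cap E=\emptyset$.*

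*Proof.* If $s(n-m)<0$, use Lemma 3.1(1) and a cutoff. Otherwise $d=n-m+1\ge2$ and $\alpha=(d-1)/(d+1)$. By Lemma 3.1(3), we may assume that $Df$ has rank at least $m-1$ at each zero in $E$.

Near such a zero, renumber components and variables so that $x=(y,z)\in\mathbb R^{m-1}\times\mathbb R^d$ and $D_y(f_1,\dots,f_{m-1})$ is invertible. The implicit function theorem provides a compact neighborhood $Y\times Q$, with $Q$ a cube, that has the following property. For every $\tilde f$ close to $f$, the zeros of $(\tilde f_1,\dots,\tilde f_{m-1})$ in $Y\times Q$ are regular and form the graph of a mapping $y(z)$ of class $C^{1,\alpha}$ near $Q$.

The singular zeros of $\tilde f$ in $Y\times Q$ then correspond to those of $z\mapsto\tilde f_m(y(z),z)$ in $Q$. By Proposition 3.5, they are removed by adding to $\tilde f_m$ an arbitrarily small function of $z$, multiplied by a fixed cutoff.

Finitely many such neighborhoods contain all zeros in $E$ of all mappings close to $f$. We treat them one after another, taking each perturbation small enough to preserve what has been achieved. □

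### 3.3. PERSISTENT SINGULAR ZEROS

Below the critical exponent, we construct one function whose graph is tangent to the graphs of all functions in a given family. The building block is a smooth function that is almost tangent to every affine function of size at most one.

LEMMA 3.7. *Let $d\ge2$, $\beta>0$ and $0<\sigma<d-1-\beta(d+1)$. There exist $b>1$, $N\in\mathbb N$ with $N^d\ge b^\sigma$, a finite family $\mathcal J$ of disjoint closed intervals of length $2/b$ in $(-1,0)$, and functions $\psi_1,\dots,\psi_d\in C_c^\infty(-1,1)$ that are affine on each $J\in\mathcal J$, such that $\psi(z)=\sum_i\psi_i(z_i)$ and $q=b^\beta$ have the following properties.*

(1) *If $\ell$ is affine with $|\ell(0)|\le1$ and $\|\nabla\ell\|_\infty\le1$, then at least $N^d$ of the cubes $J_1\times\dots\times J_d$, $J_i\in\mathcal J$, have a center $z$ with*

$$|(\psi-\ell)(z)|\le\frac1{2qb},\qquad\|\nabla(\psi-\ell)(z)\|_\infty\le\frac1{2q}.$$

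(2) *On the cube $Q_*=[1/4,3/4]^d$, one has $\psi\ge d+3$ at the center and $\psi\le-(d+3)$ on the boundary.*

*Proof.* For large $b$ put

$$L=\lceil(6qb)^{1/d}\rceil,\qquad N=\Big\lfloor\frac b{147q(2L+1)}\Big\rfloor.$$

Then $N^d$ has the order $b^{d-1-\beta(d+1)}$. So we may fix $b$ with $N^d\ge b^\sigma$ and $q\ge d$.

Let $\Lambda$ be the set of integer multiples of $1/(12q)$ in $[-2,2]$. It has at most $49q$ elements. A *block* consists of $2L+1$ intervals of length $2/b$ with centers $e+3t/b$, $t=-L,\dots,L$. By the choice of $N$, there is room in $(-1,0)$ for $N$ blocks for each $\lambda\in\Lambda$, all mutually disjoint. Their intervals form $\mathcal J$. On the interval with index $t$ in a block belonging to $\lambda$, prescribe

$$\psi_i(u)=\lambda u+\frac{tL^{i-1}}{2qb}.$$

On $[1/4,3/4]$, let $\psi_i$ attain its maximum $d+3$ at $1/2$ and take the value $-d(d+3)$ at the endpoints. Extend $\psi_i$ smoothly with compact support. This gives (2).

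For (1), let $\nabla\ell=(v_1,\dots,v_d)$. Choose $\lambda_i\in\Lambda$ with $|\lambda_i-v_i|\le1/(24q)$. For each $i$, choose one of the $N$ blocks belonging to $\lambda_i$, and call its center $e_i$. At all points with $z_i=e_i+3t_i/b$, the gradient inequality holds, and

$$(\psi-\ell)(z)=w_0+\sum_{i=1}^dt_iw_i,$$

where

$$w_0=\sum_i(\lambda_i-v_i)e_i-\ell(0),\qquad w_i=\frac{L^{i-1}}{2qb}+\frac{3(\lambda_i-v_i)}b\in\Big[\frac38,\frac58\Big]\frac{L^{i-1}}{qb}.$$

We have $|w_0|\le2\le Lw_d$, and $w_{i+1}/2\le Lw_i$ for $1\le i<d$. Hence we can choose integers $t_d,\dots,t_1\in[-L,L]$ successively such that $|w_0+\sum_{j\ge i}t_jw_j|\le w_i/2$. The final remainder is at most $w_1/2\le1/(2qb)$. The $N^d$ choices of blocks give different cubes. □

PROPOSITION 3.8. *Let $d\ge2$, $0\le\alpha<(d-1)/(d+1)$, $0<\sigma<s(d-1)$ and $Q_0=[-1,1]^d$. Let $\mathcal K\subseteq C^{1,\alpha}(Q_0)$ be bounded if $\alpha>0$, and relatively compact if $\alpha=0$. Then there are $\varphi_1,\dots,\varphi_d\in C^{1,\alpha}(\mathbb R)$, supported in $[-1,1]$, such that $\varphi(z)=\sum_i\varphi_i(z_i)$ satisfies the following for every $h\in\mathcal K$.*

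(1) $\dim_H(Z(\varphi-h)\cap\operatorname{int}Q_0)\ge\sigma$.

(2) *There are infinitely many disjoint cubes in $\operatorname{int}Q_0$ such that $\varphi-h$ is positive at their centers and negative on their boundaries.*

*Proof.* Apply Lemma 3.7 with $\beta=\alpha$ if $\alpha>0$, and with a sufficiently small $\beta>0$ if $\alpha=0$. Put $r_j=b^{-j}$ and

$$\omega_j=\sup\{\|\nabla h(x)-\nabla h(y)\|_1\mid h\in\mathcal K,\ \|x-y\|_\infty\le r_j\}.$$

Choose positive numbers $a_j\downarrow0$ with

$$a_{j+1}\ge a_j/q,\qquad a_j\ge2qb\,\omega_j,\qquad a_0\ge\max\{|h(0)|,\|\nabla h(0)\|_\infty\}\quad\forall h\in\mathcal K.\tag{11}$$

For $\alpha>0$, take $a_j=a_0r_j^\alpha$ with $a_0$ large. For $\alpha=0$ we have $\omega_j\downarrow0$, and we take $a_0$ large and $a_{j+1}=\max\{a_j/q,2qb\,\omega_{j+1}\}$.

*Good cubes.* The only interval of generation $0$ is $[-1,1]$. An interval $I$ of generation $j$ with center $x_I$ has the children $x_I+r_jJ$, $J\in\mathcal J$. Define

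$$\psi_{i,I}(u)=a_jr_j\,\psi_i\big((u-x_I)/r_j\big).$$

Let $\Phi_{i,j}$ be the sum of the $\psi_{i,I}$ over all $I$ of generation less than $j$, and put $\Phi_j(z)=\sum_i\Phi_{i,j}(z_i)$. A cube of generation $j$ is a product of $d$ intervals of that generation. On such a cube, $\Phi_j$ is affine.

Call a cube $Q$ of generation $j$ with center $x$ *good for $h$* if

$$|(h-\Phi_j)(x)|\le a_jr_j,\qquad\|\nabla(h-\Phi_j)(x)\|_\infty\le a_j,\tag{12}$$

and if, for $j>0$, its parent is good for $h$. The cube $Q_0$ is good for every $h\in\mathcal K$.

On a good cube, Taylor expansion of $h$ at $x$ gives

$$(\Phi_{j+1}-h)(z)=a_jr_j\,(\psi-\ell)\big((z-x)/r_j\big)+e(z).\tag{13}$$

Here $\ell$ satisfies the hypothesis of Lemma 3.7(1), $|e|\le\omega_jr_j$ and $\|\nabla e\|_\infty\le\omega_j$. By that lemma and (11), at the centers of at least $N^d$ children,

$$|\Phi_{j+1}-h|\le\frac{a_jr_j}{qb}\le a_{j+1}r_{j+1},\qquad\|\nabla(\Phi_{j+1}-h)\|_\infty\le\frac{a_j}q\le a_{j+1}.$$

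Thus every cube that is good for $h$ has at least $N^d$ children that are good for $h$.

*Convergence.* For $\alpha=0$ the series $\sum a_j$ may diverge, so we discard the terms that are never used. Call an interval *$i$-active* if it is the $i$th factor of a cube that is good for some $h\in\mathcal K$. Its ancestors are then $i$-active too. Let $\varphi_{i,j}$ be the part of the sum $\Phi_{i,j}$ that comes from $i$-active intervals. On an $i$-active interval of generation $j$, we have $\varphi_{i,j}=\Phi_{i,j}$ and $\varphi_{i,j+1}=\Phi_{i,j+1}$. We claim that

$$|\varphi_{i,j'}'(u)-\varphi_{i,j}'(u)|\le ca_j\qquad\forall j'>j,\ u\in\mathbb R.\tag{14}$$

If $u$ lies in no $i$-active interval of generation $j$, the difference is zero. Otherwise, let $I\ni u$ be the $i$-active interval of largest generation $t<j'$. Then

$$|\varphi'_{i,j'}(u)-\Phi'_{i,t}(u)|\le a_t\sup|\psi_i'|.$$

The interval $I$ is a factor of a cube that is good for some $h$. The ancestor of this cube in generation $j$ is good for the same $h$. So (12) gives

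$$|\Phi'_{i,t}(u)-\Phi'_{i,j}(u)|\le a_t+\omega_j+a_j\le3a_j,$$

which proves (14).

Hence $\varphi_{i,j}$ converges in $C^1$ to some $\varphi_i$. If $\alpha>0$, then $|\varphi_{i,j}''|\le c\sum_{t<j}r_t^{\alpha-1}\le cr_j^{\alpha-1}$. Together with (14), this gives $|\varphi_i'(u)-\varphi_i'(v)|\le cr_j^\alpha$ for $|u-v|\le r_j$. Therefore $\varphi_i\in C^{1,\alpha}(\mathbb R)$.

*Proof of* (1). Fix $h$. Starting from $Q_0$, repeatedly select $N^d$ good children of each selected cube. By (12) and $C^1$ convergence, the resulting Cantor set lies in $Z(\varphi-h)\cap\operatorname{int}Q_0$. Its natural measure gives mass $N^{-dj}\le r_j^\sigma$ to each selected cube of generation $j$. These cubes are disjoint and have side $2r_j$, so a ball of radius $r_j$ meets a bounded number of them. The mass distribution principle yields (1).

*Proof of* (2). For a good cube of generation $j$ with center $x$, consider $x+r_jQ_*$. Its factors meet no interval of a later generation, so $\varphi=\Phi_{j+1}$ on it. In (13) we have $|\ell|\le d+1$ and $|e|\le a_jr_j$. Lemma 3.7(2) therefore gives the required signs. Along a nested sequence of good cubes, the cubes $x+r_jQ_*$ are disjoint. □

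### 3.4. GLOBAL METRIC REGULARITY OF CONSTRAINT SYSTEMS

In this subsection we consider (2) with $C=\mathbb R^n$, and we assume

$$k=n-m_1\ge1,\qquad\text{where } m_1=\max\{m_0,1\}.$$

For $k\le0$, Sard's theorem already applies to $C^1$ data. Put $W=[-1,1]^n$.

PROPOSITION 3.9. *Let $0\le\alpha<k/(k+2)$ and $0<\sigma<s(k)$. Let $\mathcal G\subseteq C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$ be a family whose restrictions to $W$ are bounded in $C^{1,\alpha}$ if $\alpha>0$, and relatively compact in $C^1$ if $\alpha=0$. Then there is $f\in C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$ such that, for every $g\in\mathcal G$,*

$$\dim_H(S(f+g)\cap W)\ge\sigma,$$

*and the feasible set of $f+g$ has infinitely many connected components inside $W$.*

*Proof.* Put $d=k+1$ and write $x=(y,z)\in\mathbb R^{m_1-1}\times\mathbb R^d$. For $g\in\mathcal G$ let $\hat g=(g_1,\dots,g_{m_1-1})$. Choose $a$ so large that, for all $g\in\mathcal G$ and $z\in[-1,1]^d$, the mapping $y\mapsto-\hat g(y,z)/a$ is a $1/2$-contraction of $[-1,1]^{m_1-1}$ into its interior. We also require $a>\|g\|$ on $W$.

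Let $y_g(z)$ be the fixed point, and put $h_g(z)=-g_{m_1}(y_g(z),z)$. Since

$$Dy_g=-(a\,\mathrm{Id}+D_y\hat g)^{-1}D_z\hat g,$$

the family $\mathcal K=\{h_g\mid g\in\mathcal G\}$ satisfies the hypothesis of Proposition 3.8. Take the corresponding $\varphi$ and define

$$f_i=ay_i\ \ (i<m_1),\qquad f_{m_1}=\varphi(z),\qquad f_i=a\ \ (i>m_1).$$

The feasible points of $f+g$ in $W$ are the points $(y_g(z),z)$ with $(\varphi-h_g)(z)=0$ if $m_0\ge1$, and with $(\varphi-h_g)(z)\ge0$ if $m_0=0$.

If $z\in Z(\varphi-h_g)$, the gradient of component $m_1$ at $(y_g(z),z)$ is a linear combination of the preceding gradients (it vanishes if $m_1=1$). By Theorem 2.1, this point belongs to $S(f+g)$. This gives the dimension bound. Finally, over each cube of Proposition 3.8(2), the feasible points in $W$ form a nonempty, compact and relatively open subset of the feasible set. □

We can now state the main result.

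THEOREM 3.10. *Consider* (2) *with $C=\mathbb R^n$ and $k=n-\max\{m_0,1\}\ge1$. Let $0<\alpha\le1$. Global metric regularity is generic in $C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$, with the metric* (1), *if and only if*

$$\alpha\ge\frac k{k+2}.$$

*More precisely:*

(1) *If $\alpha\ge k/(k+2)$, then for generic $f$ the gradients of the equations and active inequalities are linearly independent at every feasible point.*

(2) *If $\alpha<k/(k+2)$, there is an open dense set of mappings $f$ for which $S(f)\ne\emptyset$ and the feasible set has infinitely many compact components. For generic $f$,*

$$\dim_HS(f)=k-\alpha(k+2).$$

*Proof.* Each index set $I$ in (3) satisfies $n-|I|\le k$, hence $s(n-|I|)\le s(k)$.

(1) Here $s(k)\le0$. By Corollary 3.6, the open sets $\{f\mid Z(f_I)\cap B(0,j)=\emptyset\}$ are dense. Intersect them over all $I$ and $j$.

(2) Apply Proposition 3.9 to $\mathcal G=\{g\mid\|g\|_{\alpha,W}<1\}$. For each $\sigma\in(0,s(k))$, this gives a nonempty open set of mappings with $\dim_HS(f)\ge\sigma$ and infinitely many compact components. Membership in this set depends only on the restriction to $W$, and the same construction works on every translate of $W$. The union of these open sets is dense, because a modification outside $B(0,j)$ has size at most $2^{-j}$ in the metric (1). Letting $\sigma\uparrow s(k)$ along a sequence, we get $\dim_HS(f)\ge s(k)$ generically.

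For the reverse inequality, fix $I$, $j$ and rational numbers $t>s(k)$, $\eta>0$. Consider the mappings $f$ for which $Z(f_I)\cap B(0,j)$ is covered by finitely many open balls whose radii satisfy $\sum r_i^t<\eta$. They form an open set, which is dense by Lemma 3.1. Intersect these sets and use (3). □

The density statement in (2) uses the unboundedness of $\mathbb R^n$. The failure of genericity does not, since the open set of irregular systems is already present in $C^{1,\alpha}(W,\mathbb R^m)$.

For $\alpha=0$, smooth mappings are dense, so the proof of part (1) still gives genericity. The next theorem shows that this does not carry over to the measure-theoretic notion of a typical system.

THEOREM 3.11. *Let $C=\mathbb R^n$ and $k\ge1$ as above. The globally metrically regular systems are prevalent in $C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$ if $k/(k+2)<\alpha\le1$. If $0\le\alpha<k/(k+2)$, their complement contains a translate of every compact set, and they are not prevalent. In particular, they are not prevalent in $C^1(\mathbb R^n,\mathbb R^m)$.*

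*Proof.* By Theorem 2.1, the regular systems form a $G_\delta$-set. For the first assertion, let $\nu$ be the uniform distribution on a ball of affine mappings, and use Lemma 3.1(1) and the inclusion (3).

In the second case, Proposition 3.9 applies to every compact set $\mathcal G$. Given a compactly supported measure $\nu$, take $\mathcal G=\operatorname{supp}\nu$. We obtain an $f$ for which $f+g$ is irregular with probability one. □

### 3.5. NONDECREASING CONSTRAINTS AND CHANCE CONSTRAINTS

Now let $m_0=0$, and let $C$ be closed and semialgebraic. The set

$$\Sigma=\{x\in C\mid N(C;x)\cap\operatorname{int}\mathbb R^n_+\ne\emptyset\}$$

is semialgebraic. Put $d(C)=\dim\Sigma$, with $d(C)=0$ if $\Sigma$ is empty. A box has $d(C)=0$, whereas a halfspace with a strictly positive outer normal has $d(C)=n-1$.

Fix strata as in Theorem 2.2. Locally, each stratum is a graph $\gamma(z)$ over some of the coordinates of $\mathbb R^n$. We cover $\Sigma$ by countably many pieces $\gamma(E)$ of its strata, with $E$ compact. Points count as graphs over $\mathbb R^0$. Theorems 2.1 and 2.2 give the following sufficient condition for global metric regularity:

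$$\begin{aligned}&\nabla f_i(x)\in\operatorname{int}\mathbb R^n_+\ \text{ for all } x\in C \text{ and all } i,\\&Z(f_I\circ\gamma)\cap E=\emptyset\ \text{ for all pieces }\gamma(E)\text{ and all }I\ne\emptyset.\end{aligned}\tag{15}$$

Indeed, let $x$ be irregular, with multiplier $\lambda$. The first line forces $x\in\Sigma$. Then $\sum\lambda_i\nabla f_i(x)$ is orthogonal to the stratum through $x$. This contradicts the second line for $I=\{i\mid\lambda_i>0\}$.

For the converse we use the additive form of the function in Proposition 3.8.

LEMMA 3.12. *Let $\alpha>0$ and $d(C)(1-\alpha)>1+\alpha$. There are $\bar x\in C$ and $\bar v\in\operatorname{int}\mathbb R^n_+$ with the following property. Let $f_0$ be a real $C^2$ function on a ball $B$ around $\bar x$, such that $f_0(\bar x)=0$ and $\nabla f_0(\bar x)$ is a positive multiple of $\bar v$. Then there are $u_1,\dots,u_n\in C^{1,\alpha}(\mathbb R)$, with arbitrarily small norms $\|u_i\|_\alpha$, such that $S(f)\cap\operatorname{int}B\ne\emptyset$ for all $f$ sufficiently close to $f_0+\sum_iu_i(x_i)$ in $\|\cdot\|_{\alpha,B}$.*

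*Proof.* The hypothesis means that $d=d(C)\ge2$ and $\alpha<(d-1)/(d+1)$. Choose a $d$-dimensional stratum $M\subseteq\Sigma$ and a point of $M$ near which $\Sigma=M$. Such a point exists because the frontiers of the other strata of $\Sigma$ have dimension less than $d$.

Arbitrarily close to this point, there is $\bar x\in C$ with a proximal normal $\bar v\in\operatorname{int}\mathbb R^n_+$. Then $\bar x\in M$, and $\Sigma=M$ near $\bar x$. We claim that

$$v\in N(C;x)\quad\text{for all }(x,v)\text{ near }(\bar x,\bar v)\text{ with }x\in M\text{ and }v\text{ normal to }M\text{ at }x.\tag{16}$$

Fix $t>0$ so small that $\bar x$ is the unique point of $C$ nearest to $\bar x+t\bar v$. By the tubular neighborhood theorem, we may also assume that $x$ is the unique point of $M$ nearest to $x+tv$, for all $(x,v)$ as in (16).

Let $x'$ be a point of $C$ nearest to $x+tv$. It is close to $\bar x$, so the proximal normal $x+tv-x'$ is strictly positive. Hence $x'\in\Sigma$, and therefore $x'\in M$. As $M\subseteq C$, it follows that $x'=x$. This proves (16), which then also holds for positive multiples of $\bar v$.

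After renumbering, $M$ is near $\bar x=\gamma(\bar z)$ a graph $\gamma(z)$ over the first $d$ coordinates. Take $\varphi$ from Proposition 3.8, with $\mathcal K$ the unit ball of $C^{1,\alpha}(Q_0)$. For small $\kappa,r>0$ put

$$u_i(x_i)=\kappa r^{1+\alpha}\varphi_i\big((x_i-\bar x_i)/r\big)\ \ (i\le d),\qquad u_i=0\ \ (i>d).$$

Then $\|u_i\|_\alpha\le c\kappa$. For $f=f_0+\sum u_i+g$ and $z\in Q_0$, we have

$$f(\gamma(\bar z+rz))=\kappa r^{1+\alpha}(\varphi-h)(z),\qquad h(z)=-\kappa^{-1}r^{-1-\alpha}(f_0+g)(\gamma(\bar z+rz)).$$

The $C^2$ function $f_0\circ\gamma$ has a singular zero at $\bar z$. So its contribution to $\|h\|_{\alpha,Q_0}$ is $O(r^{1-\alpha}/\kappa)$.

Choose first $\kappa$, then $r$, and then $\|g\|_{\alpha,B}$ small. Then $h\in\mathcal K$. Hence there is $x\in M$, within $O(r)$ of $\bar x$, such that $f(x)=0$ and $\nabla f(x)$ is normal to $M$. Since $\nabla f(x)$ is close to $\nabla f_0(\bar x)$, (16) gives $\nabla f(x)\in N(C;x)$. By Theorem 2.1, $x\in S(f)$. □

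Let $\mathcal M^{1,\alpha}$ be the set of nondecreasing mappings in $C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$. It is closed, and thus a complete metric space.

THEOREM 3.13. *Let $C\subseteq\mathbb R^n$ be closed and semialgebraic, and let $0<\alpha\le1$. Global metric regularity of the system $f(x)\ge0$, $x\in C$, is generic in $\mathcal M^{1,\alpha}$ if and only if*

$$d(C)(1-\alpha)\le1+\alpha.$$

*Otherwise it fails on a nonempty open subset of $\mathcal M^{1,\alpha}$.*

*Proof.* The inequality says that $s(d(C)-1)\le0$. Suppose that it holds.

For each $j$, the mappings whose gradients are strictly positive on $B(0,j)$ form an open set. It is dense, since we may add $\varepsilon\sum_ix_i$ to each component.

For each piece $\gamma(E)$ and each $I$, the second condition in (15) is open too. To prove density, first add $\varepsilon\sum_ix_i$ to each component. Then apply Corollary 3.6 to $f_I\circ\gamma$, which has at most $d(C)$ variables. Regard the resulting perturbation as a function on $\mathbb R^n$ that depends only on the coordinates $z$. If its norm is less than $\varepsilon$, it preserves monotonicity. Thus (15) holds generically.

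If the inequality fails, apply Lemma 3.12 to $f_0(x)=\langle\bar v,x-\bar x\rangle$. For small $u_i$, the mapping $(f_0+\sum u_i,1,\dots,1)$ belongs to $\mathcal M^{1,\alpha}$. All mappings near it have an irregular feasible point. □

Finally, let $\mathcal D^\alpha$ be the set of probability densities on $[0,1]^n$ that are $\alpha$-Hölder continuous on this cube, endowed with the $C^{0,\alpha}$ norm. For $\rho\in\mathcal D^\alpha$, let $F_\rho$ be the distribution function. We consider the chance constraint

$$F_\rho(x)\ge p,\qquad x\in C.\tag{17}$$

THEOREM 3.14. *Let $C\subseteq(0,1)^n$ be compact and semialgebraic, $0<p<1$ and $0<\alpha\le1$.*

(1) *If $d(C)(1-\alpha)<1+\alpha$, then* (17) *is globally metrically regular for an open dense set of $\rho\in\mathcal D^\alpha$.*

(2) *If $d(C)(1-\alpha)>1+\alpha$, then global metric regularity of* (17) *fails for a nonempty open set of $\rho\in\mathcal D^\alpha$.*

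*Proof.* The mapping $\rho\mapsto F_\rho$ is the restriction of a bounded linear operator from $C^{0,\alpha}([0,1]^n)$ to $C^{1,\alpha}([0,1]^n)$.

Fix $\chi\in C_c^\infty((0,1)^n)$ equal to $1$ near $C$. For $u(x)=\sum_iu_i(x_i)$ with $u_i\in C^{1,\alpha}(\mathbb R)$, put

$$\delta_u=\partial_1\cdots\partial_n(\chi u).$$

Each $u_i$ is differentiated at most once here. Hence the $C^{0,\alpha}$ norm of $\delta_u$ is at most $c\sum_i\|u_i\|_{\alpha,[0,1]}$. The integral of $\delta_u$ over $[0,x]$ equals $\chi(x)u(x)$, so its total integral is zero. Consequently, if $\rho>0$ on the cube and the $u_i$ are small, then

$$\rho+\delta_u\in\mathcal D^\alpha\qquad\text{and}\qquad F_{\rho+\delta_u}=F_\rho+u\ \text{ near }C.\tag{18}$$

(1) Openness follows from Theorem 2.1, the compactness of $C$ and the closed graph of $N(C;\cdot)$. Strictly positive densities are dense, as one sees by mixing with the uniform density. For such $\rho$, the gradient $\nabla F_\rho$ is strictly positive on $C$.

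Now take $u$ affine. On a given chart $\gamma$, fix the coefficients of $u$ that belong to the coordinates other than $z$, and apply Lemma 3.1(1) to the remaining ones. By Fubini's theorem, $F_\rho+u-p$ satisfies (15) for almost all small $u$. Density follows from (18).

(2) Take $\bar x$ and $\bar v$ from Lemma 3.12. Choose smooth positive densities on $[0,1]$ whose distribution functions $G_i$ satisfy $G_i(\bar x_i)=p^{1/n}$ and $G_i'(\bar x_i)=\bar v_i$. Let $\rho_0$ be their product. Then $f_0=F_{\rho_0}-p$ satisfies

$$f_0(\bar x)=0,\qquad\nabla f_0(\bar x)=p^{(n-1)/n}\bar v.$$

Apply Lemma 3.12 on a ball where $\chi=1$. By (18), every density sufficiently close to $\rho_0+\delta_u$ gives an irregular feasible point of (17). □

EXAMPLE 3.15. Let $n\ge3$, $0<a<b<1$ and $na<t<nb$. Over the box $[a,b]^n$, the constraint (17) is generically regular for every $\alpha\in(0,1]$, in line with the Lipschitzian results of [12].

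Add one budget constraint, so that $C=\{x\in[a,b]^n\mid\sum_ix_i\le t\}$. Then $d(C)=n-1$. At every level $p\in(0,1)$, global metric regularity is generic in $\mathcal D^\alpha$ for $\alpha>1-2/n$, and it fails on a nonempty open set for $0<\alpha<1-2/n$. Thus no Hölder exponent $\alpha\in(0,1)$ for the density is sufficient in all dimensions. □
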